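# A Theory of Conservative GAAP under Covenant Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how an accounting standard should be set when debt contracts can adjust it. In the model of Gao, Jiang and Lu (2026), a manager searches privately for the error in GAAP and decides whether to have it corrected. We add a standard setter who shifts every firm's error by a common amount, trading undue optimism for false alarms. Errors may follow any continuous distribution with full support on a bounded interval, and the search cost may be any strictly convex function that yields interior effort. We show that (1) if errors are symmetric and false alarms are the costlier error, as in that paper, the surplus-maximizing standard is strictly more conservative than the one that minimizes the expected cost of errors; and (2) whichever error is costlier, once search is cheap enough the optimal standard has a conservative bias, every adjustment loosens it, and undue optimism vanishes in the limit. Standards are ranked by their best equilibrium, which is the only one when cost is strictly convex in search intensity. For such costs, undue optimism also vanishes when the lender searches too and surplus is split in fixed shares.

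Key words: accounting conservatism; covenant accounting; default rules; information acquisition

## 1 Introduction

Debt contracting is a leading explanation for conservative accounting (Watts 2003). The explanation faces two well-known difficulties. Conservatism produces false alarms, and when false alarms are the costlier error it makes debt contracts less efficient (Gigler, Kanodia, Sapra and Venugopalan 2009). Moreover, borrowers and lenders can write their own definitions (Guay and Verrecchia 2006), and the earnings they define for covenants are less conservative than GAAP earnings (Dyreng, Vashishtha and Weber 2017). Why should a standard carry a bias that its users spend resources to remove?

Gao, Jiang and Lu (2026), henceforth GJL, provide a setting in which this question can be posed. Their manager searches for the error that GAAP makes in measuring his firm and proposes a correction only if it benefits him. With errors symmetric around zero, he reveals all false alarm errors and conceals large undue optimism errors. GJL argue informally that rules producing false alarms are therefore preferable, but GAAP is exogenous in their analysis. Once the standard changes, so do the interest rate, the set of concealed errors and the amount of search. Under a sufficiently conservative standard, the manager conceals false alarms too.

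We study the standard setter's problem in this model. A standard shifts all firms' errors by the same amount, and it is judged by total surplus, net of renegotiation and search costs, in its best equilibrium. Our benchmark is the *accurate standard*, which minimizes the expected cost of errors. It is optimal if contracts cannot adjust GAAP. It is also optimal if search is public.

Our first result is that private search makes the optimal standard stricter. Under GJL's assumptions that errors are symmetric and false alarms are costlier, every optimal standard is strictly more conservative than the accurate one. Without those two assumptions, it is strictly more conservative than either the accurate standard or the unbiased standard. The result comes with explicit bounds and needs no functional form for the error distribution or the search cost.

Our second result concerns the size of the effect. When search is very expensive, the optimal standard is close to the accurate one, and so it can still be liberal. When search is cheap enough, it has a conservative bias and every adjustment corrects a false alarm. As the cost of search vanishes, the standard eliminates undue optimism, however costly false alarms are, and almost every contract undoes the bias. The possibility of contracting around GAAP is thus what creates the demand for conservatism in this model.

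Two forces are at work. The first is *selection*. A standard governs only the contracts that leave it unadjusted, and these come disproportionately from firms that GAAP flatters. The second concerns the *stakes* in an error. A manager who wrongly keeps control enjoys the value of control and also collects a share of the gain from renegotiation. A manager who wrongly loses control gives up that value but recovers part of it in renegotiation. His payoff is therefore more sensitive to undue optimism than to false alarms. Moving errors toward false alarms weakens an incentive to search that is excessive to begin with.

Both results extend. With a continuum of states that satisfies a log-concavity condition, the optimal standard is stricter than the accurate one even when errors are asymmetric. We also let the lender search, with surplus split in fixed shares and costs strictly convex in search intensity. Undue optimism again vanishes as the manager's search becomes cheap. If the manager has some power in renegotiation, it also vanishes as renegotiation becomes cheap, even when the lender is much the better searcher.

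### 1.1 Related literature

Our paper builds on three streams of literature. The first concerns information acquisition before contracting. The contracting game is that of GJL, who combine the control rights model of Aghion and Bolton (1992) with the disclosure model of Dye (1985) and Jung and Kwon (1988). That the option to conceal leads to excessive search is known from Shavell (1994), and Tirole (2009) and Pavan and Tirole (2023) study such search in the design of contracts. We take this distortion as given and choose the default rule in light of it.

The second stream studies conservatism in contracting; Armstrong, Guay and Weber (2010) survey the debate. Göx and Wagenhofer (2009) derive conservatism from collateral requirements, Gao (2013) from earnings management, and Laux and Laux (2024) from its effect on the manager's later information acquisition. Li (2013) examines its interaction with renegotiation. Closer to our mechanism, Bertomeu, Vaysman and Xue (2021) design mandatory disclosure when firms can also disclose voluntarily, and Gârleanu and Zwiebel (2009) obtain tight covenants from the borrower's private information. In our model the private information concerns the measurement rule, and revealing it replaces that rule.

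The third stream is the theory of default rules. The idea that a default should sometimes disfavor the informed party is due to Ayres and Gertner (1989, 1992); see also Bebchuk and Shavell (1991). Bar-Gill and Ben-Shahar (2016, 2021) study defaults when people must pay to learn whether to opt out, and Hitzig and Niswonger (2022) study defaults under symmetric information. Our selection force is a version of the ideas in this literature. Our stakes force resembles the case for information-insensitive claims in Dang, Gorton and Holmström (2020). Our contribution is to sign their combined effect when search, concealment and the price of the default all respond to the standard.

Section 2 sets out the model and Section 3 derives the equilibrium under a given standard. Section 4 contains the main results and Section 5 the extensions. Section 6 discusses implications and Section 7 concludes. The appendix contains the proofs.

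## 2 The model

A manager without wealth borrows $K$ from a competitive lender. The state $\theta\in\{G,B\}$ takes each value with probability one half. The project pays $Y$ with probability $\gamma_\theta$, where $1>\gamma_G>\gamma_B\ge0$. Otherwise it pays $0$ if it was continued and $y\in(0,Y)$ if it was restructured. Continuation gives the manager a private benefit $X$.

**Assumption 1.** $L_G\equiv X-(1-\gamma_G)y>0$ and $L_B\equiv(1-\gamma_B)y-X>0$. The values of $K$ and $Y$ are such that all face values that arise lie in $(y,Y)$.

Continuation is then efficient only in state $G$, while the manager always wants to continue and the lender always wants to restructure. An accounting report $r\in\{g,b\}$ gives control to the lender when $r=b$. If the wrong party has control, the two renegotiate to the efficient action. Renegotiation destroys a fraction $\kappa\in(0,1)$ of the gain $L_\theta$, and the manager receives a share $\tau\in[0,1]$ of the rest. We write $\eta=\tau(1-\kappa)$.

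The report has an error $x\in[-1,1]$. If $x>0$, it is a *false alarm error*: $\Pr(b\mid G)=x$ and $\Pr(g\mid B)=0$. If $x<0$, it is an *undue optimism error*: $\Pr(g\mid B)=-x$ and $\Pr(b\mid G)=0$.

We depart from GJL by letting the error depend on a standard $t$:
$$x=t-\omega .$$
Here $\omega$ measures how much the firm's transactions tend to be flattered by GAAP, and it is independent of the state. A higher $t$ is more conservative.

The manager learns $\omega$ with a privately chosen probability $p$, at cost $c(p)$. If he learns it, he may propose an adjustment. The lender verifies the proposal at no cost, and the contract then uses an error-free report.

**Assumption 2.** The distribution function $F$ of $\omega$ is continuous and is strictly increasing on its support $[\omega_L,\omega_H]$, with $E[\omega]=0$ and $\omega_H-\omega_L\le1$. The cost $c$ is continuously differentiable and strictly convex on $[0,1)$, with $c(0)=c'(0)=0$ and $c'(p)\to\infty$ as $p\to1$.

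The standard $t=0$ is unbiased, and $t>0$ has a conservative bias. The fraction of firms with an undue optimism error is $1-F(t)$. Events occur in the following order.

- At date 0, the standard setter announces $t\in[\omega_L,\omega_H]$. The manager then chooses $p$.
- At date 1, an informed manager decides whether to propose an adjustment. The face value is set so that the lender breaks even, given what she has seen.
- At date 2, the report allocates control, the state is observed, and any renegotiation takes place.
- At date 3, payoffs are realized.

### 2.1 Discussion of model assumptions

With $t=0$, a symmetric $F$ and $L_G>L_B$, this is the model of GJL. We narrow the support of the errors to leave room for the shift. Because the gains and losses from an error are proportional to its size, this is equivalent to rescaling $c$.

Two restrictions are substantive. First, a standard moves all errors equally. It cannot reduce their dispersion, abolish the covenant or prohibit adjustments. Second, as in GJL, a contract can depart from GAAP only through a verified correction, so the manager does not signal through other terms.

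We call a cost function *regular* if $(1-p)c'(p)$ is strictly increasing. If search of intensity $n$ succeeds with probability $1-e^{-n}$, regularity says that cost is strictly convex in $n$. We assume it only where stated.

## 3 Preliminary analysis

### 3.1 The payoff consequences of an error

Let $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. The expected gross gain from renegotiation under an uncorrected error $x$ is
$$M(x)=\tfrac12\left(L_Gx^++L_Bx^-\right).$$
A false alarm costs the manager $X$ and returns $\eta L_G$ to him. An unduly optimistic report gives him $X+\eta L_B$. Relative to an error-free report with the same face value, the social loss $\ell$, the manager's gain $s$ and the lender's loss $h$ are therefore
$$\ell(x)=\kappa M(x),\qquad s(x)=-\tfrac12Xx+\eta M(x),\qquad h(x)=s(x)+\ell(x). \tag{1}$$
In particular, $h(x)=h_Bx^--h_Gx^+$, where
$$h_B=\tfrac12\big(X+(\eta+\kappa)L_B\big)\;>\;h_G=\tfrac12\big(X-(\eta+\kappa)L_G\big)\;>\;0 .$$
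We use these formulas for all real $x$. They have the following property, with $\sigma_1=(X-L_G)/2$ and $\sigma_2=(X+L_B)/2$.

**Property P.** $M$ is convex, $M(0)=0$, and $M>0$ elsewhere. All slopes of $s$ and $h$ lie in $[-\sigma_2,-\sigma_1]$, where $\sigma_1>0$.

Inside expectations, these functions are evaluated at $t-\omega$ unless another argument is shown.

### 3.2 First-best benchmark

If search is public and every discovered error is corrected, the loss of surplus is $\min_p\{(1-p)E[\ell]+c(p)\}$. If adjustments are impossible, it is $E[\ell]$. In both cases the best standard minimizes $E[M(t-\omega)]$. This *accurate standard* $t^A$ is given by
$$F(t^A)=\rho\equiv\frac{L_B}{L_G+L_B}.$$
Under GJL's assumptions $t^A<0$, so the benchmark calls for a liberal standard.

### 3.3 The equilibrium under a given standard

All adjusted contracts have the same face value $D_1$. Let $D_0$ be the face value of an unadjusted contract, and call $\pi=\frac12(\gamma_G+\gamma_B)(D_0-D_1)$ the *premium*. We measure payoffs relative to an adjusted contract. The manager's gain from leaving GAAP in place is
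$$z(\omega)=s(t-\omega)-\pi .$$
It is strictly increasing in $\omega$ and equals zero at a unique cutoff $u\in\mathbb R$. An informed manager proposes an adjustment when $\omega<u$. Firm $\omega$ therefore stays with GAAP with probability
$$w(\omega)=1-p\,\mathbf 1\{\omega<u\}.$$

Let $V=E[z^-]$ and $R=E[z^+]$. The manager's payoff is $E[wz]-c(p)=R-(1-p)V-c(p)$. An equilibrium is a pair $(\pi,p)$ at which he searches optimally and the lender breaks even:
$$c'(p)=V,\qquad E[w(z+\ell)]=0. \tag{2}$$
The loss of surplus is
$$\Lambda=E[w\ell]+c(p).$$
An *optimum* is a standard, together with an equilibrium, that minimizes $\Lambda$.

**Lemma 1.** *(i) Every standard has an equilibrium, and an optimum exists.*

*(ii) In every equilibrium, $V\ge\frac12E|z|\ge\frac{\sigma_1}{2}\min_vE|\omega-v|>0$. If $u<\omega_H$, the private return to search exceeds the social return: $V>E[\ell\,\mathbf 1\{\omega<u\}]$.*

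*(iii) If $c$ is regular, each standard has exactly one equilibrium.*

Some undue optimism errors are corrected if $u>t$, and some false alarm errors are concealed if $u<t$. The second case does occur. At $t=\omega_H$, the break-even condition gives $\pi<0$ and hence $u<t$. An argument for conservatism therefore cannot assume that false alarms are always disclosed.

## 4 Main results

### 4.1 When a stricter standard raises surplus

A stricter standard may fit the unadjusted contracts better and yet attract more concealment. The next lemma gives a condition under which the equilibrium responses cannot overturn the gain in fit.

**Lemma 2.** *Fix an equilibrium under $t<\omega_H$. For $\hat t>t$, let $\Delta(\omega)=M(\hat t-\omega)-M(t-\omega)$. Suppose that for all $\hat t>t$ close enough to $t$,*
$$E[w\Delta]<0\qquad\text{and}\qquad \eta\,E\big[w\,(\Delta-\Delta(u))\big]\ge0. \tag{3}$$
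*Then every $\hat t>t$ close enough to $t$ has an equilibrium with a strictly smaller loss.*

The first inequality says that tightening reduces renegotiation among the contracts that are currently unadjusted. The second says that it hurts the marginal concealer at least as much as the average manager in that group. If the premium is lowered just enough to compensate the manager ex ante, he then conceals less and searches less. Both responses raise surplus. The lender is left with a profit, which competition passes on to the manager.

### 4.2 The optimal standard

For $p\in[0,1)$, let $e(p)$ be the unique solution of
$$h_B\,E[(\omega-e)^+]=(1-p)\,h_G\,E[(e-\omega)^+]. \tag{4}$$
This is the standard at which the premium is zero when the manager searches with probability $p$ and corrects exactly the false alarm errors. It satisfies $0<e(p)<\omega_H$, increases strictly with $p$, and tends to $\omega_H$ as $p\to1$.

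**Proposition 1.** *At every optimum, one of the following holds.*

*(a) Every adjustment corrects a false alarm error ($u\le t$), and $t\ge e(p)>0$.*

*(b) Some adjustments correct undue optimism errors, with $t<u\le e(p)$, and*
$$F(t)\;\ge\;\rho\left(1+\frac{p\,\big(1-F(e(p))\big)}{1-p}\right)\;>\;F(t^A). \tag{5}$$

*Hence $t>\min\{t^A,0\}$. In particular, if $F$ is symmetric and $L_G\ge L_B$, every optimal standard is strictly more conservative than the accurate standard.*

In case (b), the marginal concealer has an undue optimism error, so no manager is hurt more by tightening. The second inequality in (3) then holds automatically. The standard setter must therefore tighten at least until the two errors are balanced among the unadjusted contracts. These contracts include all the concealers, which produces the wedge in (5).

Ignoring adjustments can be arbitrarily costly in relative terms. Take $\tau=1$, and let $\kappa\to0$ and $\gamma_G\to1$. Then $s$ and $\ell$ tend to zero uniformly on $[0,1]$, so the loss under $t=\omega_H$ tends to zero. Under $t^A$, the function $z$ has slope at least $X/2$ on a set of probability $1-\rho$, which does not vanish. By Lemma 1(ii), the cost of search stays bounded away from zero.

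### 4.3 Comparative statics of the optimal standard

We now let the search cost be $k\,c(p)$ and vary $k>0$.

**Proposition 2.** *(i) For all sufficiently small $k$, every optimum is in case (a). As $k\to0$, optimal standards converge to $\omega_H$, the fraction of firms with an undue optimism error tends to zero, and the fraction of adjusted contracts tends to one.*

*(ii) As $k\to\infty$, optimal standards converge to $t^A$.*

Part (i) holds for every value of $L_G/L_B$. The relative cost of the two errors, which alone determines the quantile $F(t^A)$, has no influence on the limit. The average bias of GAAP approaches its largest feasible value, while the average bias of the numbers used in covenants approaches zero.

Part (ii) marks the limits of the case for conservatism. With symmetric errors, $L_G>L_B$ and very expensive search, the optimal standard is stricter than $t^A$ but still liberal.

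When $F$ is uniform, there is a simple sufficient condition. An optimum is in case (a) whenever its search probability satisfies
$$1-p\le\frac{h_G}{h_B}\left(\frac{L_B}{L_G}\right)^2. \tag{6}$$

## 5 Richer states and search by the lender

### 5.1 A continuum of states

Let $\theta$ be uniform on $[0,1]$, and let the success probability $\gamma(\theta)<1$ be nondecreasing. The net gain from continuation is $N(\theta)=X-(1-\gamma(\theta))y$. Suppose that it is negative below some $\theta_0$ and positive above it. With error $x$, the lender obtains control when $\theta<\theta_0+x/2$. We assume that this threshold lies in $[0,1]$ whenever $|x|\le\omega_H-\omega_L$.

The payoffs in (1) then hold with
$$M(x)=\int_{\theta_0}^{\theta_0+x/2}N(\theta)\,d\theta ,$$
and the premium is $E[\gamma](D_0-D_1)$. Extending $N$ by constants outside $[0,1]$ gives Property P, with $\sigma_1=(X-N(1))/2$ and $\sigma_2=(X-N(0))/2$. The two-state model is the case of a single step in $\gamma$ at $\theta_0=1/2$. Lemmas 1 and 2 use only (1) and Property P, so they continue to hold. As before, $t^A$ minimizes $E[M(t-\omega)]$.

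**Proposition 3.** *Suppose that $\gamma$ is continuous and strictly increasing, and that $X-\eta N(\theta)$ is log-concave on $[0,1]$. Then every optimal standard satisfies $t>t^A$.*

The log-concavity condition holds if $\gamma$ is linear or convex, and it holds for any $\gamma$ if $\tau=0$. No symmetry of $F$ and no ranking of the two errors is needed.

### 5.2 The lender's effort choice

One might suspect that the standard is biased against the manager only because he alone searches. We now let the lender learn $\omega$ independently, with a privately chosen probability $q$. Her cost $c_L(q)$ satisfies the conditions on $c$ in Assumption 2. Either informed party may propose the correction. The function $\gamma$ is any nondecreasing function allowed at the start of Section 5.1.

We model bargaining in reduced form. The loan is made at the face value that gives the manager a share $\lambda\in(0,1]$ of the expected surplus, conditional on the public record.

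Leaving GAAP in place gives the manager $z$ and the lender $-(z+\ell)$. He therefore proposes when $z<0$, and she proposes when $z+\ell>0$. Thus
$$w=\big(1-p\,\mathbf 1\{z<0\}\big)\big(1-q\,\mathbf 1\{z+\ell>0\}\big).$$
An equilibrium is a triple $(\pi,p,q)$ satisfying
$$\begin{aligned}
c'(p)&=V_M\equiv E\big[z^-\,(1-q\,\mathbf 1\{z+\ell>0\})\big],\\
c_L'(q)&=V_L\equiv E\big[(z+\ell)^+\,(1-p\,\mathbf 1\{z<0\})\big],\\
0&=E[w(z+\lambda\ell)].
\end{aligned}\tag{7}$$
The loss is now $\Lambda=E[w\ell]+c(p)+c_L(q)$.

**Proposition 4.** *An optimum exists. Holding the other parameters fixed, optimal standards converge to $\omega_H$ in each of the following cases.*

*(i) The manager's cost is $k\,c(p)$ with $c$ regular, and $k\to0$.*

*(ii) Both costs are regular, $\tau>0$, and $\kappa\to0$.*

Part (ii) isolates the stakes force. When renegotiation is cheap, search mainly redistributes surplus, and both parties have more at stake in undue optimism than in a false alarm of the same size. Conservatism reduces the search of both, whoever is better at it.

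## 6 Relation to the empirical literature and implications

First, evidence that covenants remove conservatism, as in Dyreng, Vashishtha and Weber (2017), does not show that GAAP is too conservative for debt contracting. By Proposition 2(i), nearly all contracts can loosen GAAP, and none tighten it, when the standard is exactly optimal.

Second, the contracts that do not adjust are informative for a standard setter. In the two-state model, suppose that some adjustments correct undue optimism, and that fewer than a fraction $\rho$ of unadjusted contracts have false alarm errors. Step 2 of the proof of Proposition 1 shows that a slightly stricter standard then has an equilibrium with higher surplus. This test requires no knowledge of the search cost.

Third, the direction of adjustments is linked to their price. Since $\pi=s(t-u)$, adjusted contracts carry weakly higher interest rates than unadjusted ones when all adjustments are loosening. They carry lower rates when some adjustments are tightening.

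Finally, when the lender is competitive, the manager's ex-ante payoff is $-\Lambda$. Propositions 1–3 therefore also describe the standard covenant definitions to which borrowers would like to commit before they search.

## 7 Conclusion

When managers search privately for accounting errors and correct them selectively, accuracy is the wrong objective for a standard. In GJL's setting, the best common shift of the errors is strictly more conservative than the accurate one, and it eliminates undue optimism as search becomes cheap. Conservative standards and loosening adjustments are then parts of the same second-best arrangement.

Two questions remain open. We have not treated standards that affect different firms by different amounts, and our results on search by both parties are limit results.

## Appendix A Proofs

For any $t$ and $\pi$, whether or not they form an equilibrium, let the manager respond optimally. His payoff is
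$$U(z)=R-\psi(V),\qquad \psi(V)=\min_p\{(1-p)V+c(p)\}.$$
The minimizing $p$ is continuous and strictly increasing in $V$, and it is below one. Hence $\psi$ is strictly increasing, and $U$ is continuous, nondecreasing in the function $z$, and strictly decreasing in $\pi$. The lender's profit is
$$\Pi=-E[w(z+\ell)]=(1-p)V-R-E[w\ell]. \tag{8}$$
Adding the two payoffs gives $U+\Pi=-\Lambda$.

We repeatedly use the following consequence of the convexity of $s$:
$$s(t-\omega)-s(t-v)\le s(v-\omega)\qquad\text{whenever } v\ge t \text{ and } v\ge\omega. \tag{9}$$
Both sides are increments of $s$ over an interval of length $v-\omega$. The left one starts at $t-v\le0$ and the right one starts at $0$.

### A.1 Proof of Lemma 1

(i) Since $F$ is continuous, $\Pi$ and $\Lambda$ are continuous in $(t,\pi)$. If $\pi<\min_\omega s(t-\omega)$, then $z>0$ and $\Pi<0$. If $\pi>\max_\omega h(t-\omega)$, then $z+\ell<0$ and $\Pi>0$. An equilibrium therefore exists for each $t$. The equilibrium pairs $(t,\pi)$ form a compact set, on which $\Lambda$ attains its minimum.

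(ii) By (8), $\Pi=0$ implies $V\ge R$. Hence $2V\ge E|z|\ge\sigma_1E|\omega-u|$. Let $S=E[\ell\,\mathbf 1\{\omega<u\}]$. Splitting the break-even condition at $u$ gives
$$(1-p)(V-S)=E\big[(z+\ell)\,\mathbf 1\{\omega>u\}\big]. \tag{10}$$
The right side is positive if $u<\omega_H$ and zero otherwise.

(iii) Write $\Pi=(1-p)c'(p)-R-E[\ell]+pS$. As $\pi$ rises, $V$, $p$ and $S$ weakly rise and $R$ weakly falls. Because $V-R=\pi-E[s]$, either $V$ rises strictly or $R$ falls strictly. Under regularity, $\Pi$ is thus strictly increasing in $\pi$. ∎

### A.2 Proof of Lemma 2

Hats denote quantities under $\hat t$.

**Step 1: Choose a premium that leaves the manager indifferent.** Let
$$\tilde z(\omega)=s(\hat t-\omega)-s(\hat t-u)=z(\omega)+\eta\,(\Delta(\omega)-\Delta(u)).$$
The manager can keep his original strategy, so the second inequality in (3) gives
$$U(\tilde z)\ge U(z)+E[w(\tilde z-z)]\ge U(z).$$
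By continuity and monotonicity, there is a constant $m$ between $0$ and $\max_{[\omega_L,\omega_H]}|\tilde z-z|$ such that $\hat z=\tilde z-m$ satisfies $U(\hat z)=U(z)$. This is the manager's gain under $\hat t$ at the premium $\hat\pi=s(\hat t-u)+m$. As $\hat t\downarrow t$, the function $\hat z$ converges uniformly to $z$.

**Step 2: Show that concealment and search weakly fall.** Since $\hat z(u)=-m\le0$, we have $\hat u\ge u$ and $\hat z\le0$ below $u$. Convexity of $M$ makes $\Delta$ nonincreasing, so $\hat z\le z$ above $u$. Therefore $\hat R\le R$. From $\hat R-\psi(\hat V)=R-\psi(V)$ we obtain $\hat V\le V$, and so $\hat p\le p$.

**Step 3: Show that the loss falls.** Let $\tilde S=E[\hat\ell\,\mathbf 1\{\omega<u\}]$. We claim that $\hat V\ge\tilde S$ for $\hat t$ close to $t$.

If $u<\omega_H$, this follows from $V>S$ and continuity. If $u\ge\omega_H$, then $\hat R=R=0$ and so $\hat V=V$. In this case $V=E[\ell]$ by (10). Since $w$ is almost surely constant, the first inequality in (3) gives $E[\ell]>E[\hat\ell]=\tilde S$. This proves the claim.

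Convexity of $c$ now gives $c(p)-c(\hat p)\ge\hat V(p-\hat p)\ge\tilde S(p-\hat p)$. Using $\hat u\ge u$,
$$\hat\Lambda\;\le\;E[\hat\ell]-\hat p\tilde S+c(\hat p)\;\le\;E[\hat\ell]-p\tilde S+c(p)\;=\;E[w\hat\ell]+c(p)\;<\;\Lambda .$$

**Step 4: Restore the break-even condition.** We have $\hat\Pi=-U(\hat z)-\hat\Lambda>-U(z)-\Lambda=0$. Profit is negative at low premiums, so $\hat t$ has an equilibrium with a premium below $\hat\pi$. There the manager's payoff strictly exceeds $U(z)=-\Lambda$ and the lender earns zero. The loss is therefore strictly below $\Lambda$. ∎

### A.3 Proof of Proposition 1

Define
$$H(v)=h_BE[(\omega-v)^+]-(1-p)h_GE[(v-\omega)^+]=E\big[(1-p\,\mathbf 1\{\omega<v\})\,h(v-\omega)\big].$$
This function is continuous and strictly decreasing on $\mathbb R$. We have $H(0)>0$, because $E[\omega]=0$ and $h_B>h_G$, and we have $H(\omega_H)<0$. Its root $e(p)$ thus lies in $(0,\omega_H)$. For $v\in(\omega_L,\omega_H)$, $H(v)$ increases strictly with $p$ and has a positive limit as $p\to1$. This gives the remaining properties of $e$ stated in the text.

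Fix an optimum.

**Step 1: If $u\le t$, then $t\ge e(p)$.** The argument adapts the minimum principle of Acharya, DeMarzo and Kremer (2011). Let $w_t=1-p\,\mathbf 1\{\omega<t\}$. Then $w-w_t=p\,\mathbf 1\{u\le\omega<t\}$, and on that event $h-\pi=z+\ell\ge0$. Hence
$$E[w_t(h-\pi)]\le E[w(h-\pi)]=0 .$$
Since $\pi=s(t-u)\le0$, it follows that $H(t)=E[w_th]\le0$. Thus $t\ge e(p)$, which is case (a).

**Step 2: If $u>t$, tightening cannot improve the fit of the unadjusted contracts.** Holding $w$ fixed, let $Q(v)=E[wM(v-\omega)]$. This function is convex and differentiable, with
$$2Q'(t)=L_G(1-p)F(t)-L_B\big[(1-p)(1-F(t))+p(1-F(u))\big]. \tag{11}$$
We claim that $Q'(t)\ge0$. This is immediate if $t=\omega_H$. Otherwise take $t<\hat t<\min\{u,\omega_H\}$. Then $\Delta(u)=-\frac12L_B(\hat t-t)$, which is the smallest value that $\Delta$ can take. The second inequality in (3) therefore holds. If $Q'(t)<0$, the first also holds for $\hat t$ near $t$, and Lemma 2 contradicts optimality.

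**Step 3: If $u>t$, then $u\le e(p)$.** Since $Q$ is convex and $Q'(t)\ge0$, we have $Q(t)\le Q(u)$. That is,
$$E[w\,\ell(t-\omega)]\le E[w\,\ell(u-\omega)].$$
Next, $z(\omega)=s(t-\omega)-s(t-u)\le s(u-\omega)$ for every $\omega$. For $\omega\le u$ this is (9). For $\omega>u$ it holds with equality, because $s$ is linear on $(-\infty,0]$. The break-even condition now gives
$$0=E[w(z+\ell)]\le E[w\,h(u-\omega)]=H(u),$$
so $u\le e(p)$.

**Step 4: Derive the bound.** Rearranging $Q'(t)\ge0$ in (11) gives
$$F(t)\ge\rho\left(1+\frac{p\,(1-F(u))}{1-p}\right).$$
Step 3 turns this into the first inequality in (5). The second holds because $p>0$, by Lemma 1(ii), and $e(p)<\omega_H$.

Thus $t>0$ in case (a) and $t>t^A$ in case (b). If $F$ is symmetric and $L_G\ge L_B$, then $\rho\le\frac12$ and $t^A\le0$, so $t>t^A$ in both cases. ∎

### A.4 Proof of Proposition 2

Across all standards, equilibria and values of $k$, the return $V$ is bounded above. By Lemma 1(ii), it is also bounded away from zero.

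(i) From $kc'(p)=V$, we have $p\to1$ uniformly as $k\to0$. Write $e=e(p)$. Equation (4) and the inequality $E[(\omega-e)^+]\le(\omega_H-e)(1-F(e))$ give
$$\frac{1-F(e)}{1-p}\;\ge\;\frac{h_G\,E[(e-\omega)^+]}{h_B\,(\omega_H-e)}\;\longrightarrow\;\infty .$$
The bound in (5) therefore exceeds one for small $k$, which rules out case (b). Hence $t\ge e(p)\to\omega_H$ and $1-F(t)\to0$. By (8),
$$\sigma_1E[(\omega-u)^+]\le R\le(1-p)V\to0 .$$
So $F(u)\to1$, and the fraction $pF(u)$ of adjusted contracts tends to one.

(ii) As $k\to\infty$, we have $p\to0$ and $kc(p)\le pV\to0$ uniformly. The equilibrium loss thus converges uniformly to $E[\ell(t-\omega)]$, whose unique minimizer is $t^A$.

To obtain (6), note that case (b) has $F(e)>F(t)$. Together with (5), this gives $(1-p)L_GF(e)>L_B(1-F(e))$. For uniform $F$, equation (4) reads $(1-F(e))/F(e)=\sqrt{(1-p)h_G/h_B}$. The last inequality is then the negation of (6). ∎

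### A.5 Proof of Proposition 3

Here $M$ is continuously differentiable, and $M'$ is strictly increasing over the feasible errors. The standard $t^A$ is the unique root of $E[M'(t-\omega)]=0$, and it is below $\omega_H$. It suffices to consider an optimum with $t<\omega_H$. Since $V>0$, we have $u>\omega_L$.

**Step 1: Verify the second inequality in (3).** Let $\delta=\hat t-t>0$, with $\hat t\le\omega_H$. If $u\ge\omega_H$, the inequality holds because $\Delta$ is nonincreasing.

Suppose that $u<\omega_H$. For $x\in[t-\omega_H,t-\omega_L]$, define $\Phi$ by $\Phi(s(x))=s(x+\delta)-s(x)$. Then
$$\Phi'(s(x))=\frac{s'(x+\delta)}{s'(x)}-1\le0 .$$
The function $-s'(x)=\frac12\big(X-\eta N(\theta_0+x/2)\big)$ is log-concave. The ratio above is therefore nonincreasing in $x$, and hence nondecreasing in $s(x)$. So $\Phi$ is nonincreasing and convex.

Write $E_w[\,\cdot\,]=E[w\,\cdot\,]/E[w]$. The break-even condition gives $s(t-u)=\pi\ge E_w[s]$. By monotonicity and Jensen's inequality,
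$$\Phi(s(t-u))\le\Phi(E_w[s])\le E_w[\Phi(s)].$$
Since $\Phi(s(t-\omega))=-\frac12X\delta+\eta\Delta(\omega)$, this is the required inequality.

In both cases, Lemma 2 and optimality now imply
$$E[w\,M'(t-\omega)]\ge0. \tag{12}$$

**Step 2: Show that $u<\omega_H$.** Suppose not. Then $w$ is almost surely constant, so (12) and convexity give $E[\ell(t-\omega)]\le E[\ell(\omega_H-\omega)]$. On the other hand, the break-even condition, (9), and the fact that $h(x)<0$ for $x>0$ give
$$E[\ell(t-\omega)]=\pi-E[s]\ge E[s(t-\omega_H)-s(t-\omega)]\ge E[-s(\omega_H-\omega)]>E[\ell(\omega_H-\omega)].$$
This is a contradiction.

**Step 3: Conclude.** Since $0<F(u)<1$ and $M'(t-\omega)$ is strictly decreasing in $\omega$, we have $E[M'\mid\omega<u]>E[M']$. By (12) and $p>0$,
$$0\le E[M']-pF(u)\,E[M'\mid\omega<u]<(1-pF(u))\,E[M'].$$
Thus $E[M'(t-\omega)]>0$, and $t>t^A$. ∎

### A.6 Proof of Proposition 4

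The last equation in (7) says that $\pi=E[w(s+\lambda\ell)]/E[w]$. This number lies between $\min_\omega s$ and $\max_\omega h$. For such premiums, $V_M$ and $V_L$ are bounded, so the best responses $p$ and $q$ lie in compact subintervals of $[0,1)$. The right sides of (7) are continuous, because $F$ is continuous and $s$ and $h$ are strictly monotone. Brouwer's theorem gives an equilibrium for every $t$, and compactness gives an optimum.

We keep the notation $V=E[z^-]$ and $R=E[z^+]$, with $z(u)=0$. Steps 1–4 prove part (i), and Step 5 proves part (ii).

**Step 1: Approximate the loss as $k\to0$.** Consider any sequence of standards and equilibria with $k\to0$, and write $\varepsilon=1-p$. Since $V_L$ is bounded, $q\le\bar q$ for some $\bar q<1$. On $\{z>0\}$ we have $w=1-q$, so the last equation in (7) becomes
$$\varepsilon V_M=(1-q)R+\lambda E[w\ell]. \tag{13}$$
Hence $V\ge V_M\ge(1-\bar q)R$. Also, $V_M\ge(1-\bar q)V$, and $V+R=E|z|$ is bounded away from zero. So $V_M$ is bounded away from zero, and $kc'(p)=V_M$ implies $\varepsilon\to0$.

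Since $\lambda>0$, equation (13) gives
$$E\big[(z+\ell)\,\mathbf 1\{z>0\}\big]=O(\varepsilon). \tag{14}$$
In particular $R=O(\varepsilon)$, and so $\liminf u\ge\omega_H$. Moreover,
$$V_L=E\big[(z+\ell)\mathbf 1\{z>0\}\big]+\varepsilon E\big[(z+\ell)^+\mathbf 1\{z<0\}\big]=O(\varepsilon).$$
It follows that $q\to0$, that $V_M-V\to0$, and that $c_L(q)\le qV_L=o(\varepsilon)$. Substituting (13) into the loss,
$$\Lambda=\frac{\varepsilon V_M-R}{\lambda}+kc(p)+o(\varepsilon). \tag{15}$$

**Step 2: Consider standards that stay away from $\omega_H$.** Suppose that part (i) fails. Then there are $\delta>0$ and a sequence of optima with $k\to0$ and $t\le\omega_H-\delta$. Eventually, every $\omega>u$ has $\ell\ge\ell(-\delta/2)>0$. By (14), $1-F(u)=O(\varepsilon)$. Therefore
$$R\le\sigma_2\,(\omega_H-u)^+\,(1-F(u))=o(\varepsilon). \tag{16}$$
Let $\bar V=E[-s(\omega_H-\omega)]>0$. Using $V\ge E[s(t-u)-s(t-\omega)]$, $\liminf u\ge\omega_H$ and (9), we obtain
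$$\liminf V_M\ge\bar V. \tag{17}$$

**Step 3: Construct a standard with a zero premium.** For each $k$, set $\pi=0$. The manager then proposes exactly when $x>0$, and the lender exactly when $x<0$. The search conditions become $kc'(p)=E[s^-]$ and $c_L'(q)=E[h^+]$, which determine $p$ and $q$ as continuous functions of the standard.

The expression $E[w(s+\lambda\ell)]$ is positive at the standard $\omega_L$ and negative at $\omega_H$. It thus vanishes at some $t_0$, which gives an equilibrium. Mark its quantities with the subscript $0$. The manager's return to search is $V_0=E[s(t_0-\omega)^-]\le\bar V$, and the pricing equation is
$$(1-q_0)\,E\big[(s+\lambda\ell)\,\mathbf 1\{x<0\}\big]=\varepsilon_0\,E\big[-(s+\lambda\ell)\,\mathbf 1\{x>0\}\big].$$
By Property P, the left side is at most $(\sigma_2/\sigma_1)R_0$ and the right side is at least $(\sigma_1/\sigma_2)\varepsilon_0V_0$. Hence
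$$R_0\ge(\sigma_1/\sigma_2)^2\,\varepsilon_0V_0. \tag{18}$$
Step 1 applies to these equilibria too, so $V_0$ is bounded away from zero.

**Step 4: Compare the two losses.** By (15) and (16),
$$\Lambda-\Lambda_0=\frac{\varepsilon V_M-\varepsilon_0V_0}{\lambda}+k\big(c(p)-c(p_0)\big)+\frac{R_0}{\lambda}+o(\varepsilon)+o(\varepsilon_0).$$
Recall that $\varepsilon V_M=k(1-p)c'(p)$, and likewise for $\varepsilon_0V_0$. Passing to a subsequence, one of two cases applies throughout.

If $V_M\ge V_0$, then $p\ge p_0$ and $\varepsilon\le\varepsilon_0$. By regularity, the first two terms are nonnegative.

If $V_M<V_0$, then (17) and $V_0\le\bar V$ give $V_M/V_0\to1$. Now $\varepsilon>\varepsilon_0$, while regularity gives $\varepsilon V_M<\varepsilon_0V_0$. Hence $\varepsilon/\varepsilon_0\to1$, and the first term is $o(\varepsilon_0)$. So is the second, because $0\le k(c(p_0)-c(p))\le V_0(\varepsilon-\varepsilon_0)$.

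In both cases $\Lambda-\Lambda_0\ge R_0/\lambda-o(\varepsilon_0)$, which is eventually positive by (18). This contradicts optimality and proves part (i).

**Step 5: Let $\kappa\to0$.** Suppose that optimal standards converge along a sequence to some $t<\omega_H$. For each $\kappa$ in the sequence, also choose an equilibrium under $\hat t=\omega_H$. Along a subsequence, both sequences of equilibria converge to solutions of (7) with $\kappa=0$ and $\eta=\tau$. By optimality, the limits satisfy
$$c(p)+c_L(q)\le c(\hat p)+c_L(\hat q). \tag{19}$$
At $\kappa=0$, system (7) reads
$$c'(p)=V,\qquad c_L'(q)=R,\qquad (1-p)c'(p)=(1-q)c_L'(q).$$
Since $V+R>0$, both $V$ and $R$ are positive, and so $\omega_L<u<\omega_H$. By regularity, $\hat p-p$ and $\hat q-q$ have the same sign. Inequality (19) therefore requires $\hat V\ge V$ and $\hat R\ge R$.

Let $\zeta=\hat z-z$, which equals $\tau\Delta$ plus a constant. This function is continuous and nonincreasing. It is not constant on the support, because $\tau>0$ and $\Delta(\omega_L)>0>\Delta(\omega_H)$.

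If $\zeta(u)\ge0$, then $\hat z\ge z$ below $u$ and $\hat z\ge0$ above $u$. The inequality $\hat V\ge V$ then forces $\zeta=0$ on $[\omega_L,u]$. So $\zeta\le0$ above $u$, strictly near $\omega_H$, which gives $\hat R<R$.

If $\zeta(u)<0$, then $\hat z<z$ above $u$ and $\hat z<0$ below $u$, which again gives $\hat R<R$.

Both cases contradict $\hat R\ge R$. ∎
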